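# Computing the Most Probable Modes of a Noisy Bounded-Degree Graphical Model with Two MAP Calls, up to Logarithmic Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A *δ-mode* of a graphical model is a labeling that cannot be improved by changing at most δ variables. Chen et al. (2013) computed the $M$ most probable δ-modes of a chain, and asked whether the problem on general graphs reduces to a sequence of MAP inferences. We answer this question for noisy models. We consider connected pairwise models on $n$ nodes with bounded degree, label set and potentials, and with interactions bounded away from zero. Their unary terms carry independent Gaussian noise of standard deviation $\sigma\le1$.

If $1\le\delta\le c\sigma^2\log n$, then with high probability *two* exact MAP calls yield the $M$ most probable δ-modes, for all $M\le 2^{n^{1/50}}$ at once. No bound on the treewidth is needed. For small σ, this range of δ is optimal up to a constant factor. When $\delta\ge C\sigma^2\log n$, finding the four best modes is NP-hard under randomized reductions, even for models whose MAP is a minimum cut.

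The analysis rests on an isolation theorem for many solutions. After any energy is perturbed by such noise, the expected number of labelings within $E$ of the optimum is $\exp(O(\sqrt{nE/\sigma}))$.

## 1 Introduction

Many uses of a graphical model call for several plausible labelings. The $M$ most probable ones tend to be near-copies of the MAP. Chen, Kolmogorov, Zhu, Metaxas and Lampert (2013) therefore proposed the *M-modes* problem, which ranks only those labelings that are optimal within a Hamming ball of radius δ. They solved it in polynomial time on chains. For loopy graphs they raised the possibility of a reduction to MAP inference, which would make existing solvers available. They also observed experimentally that the number of modes grows with the noise in the data.

The obstacle to a reduction is that a MAP solver cannot be told to return only local optima. In the worst case this obstacle is real: we show that M-modes is NP-hard for attractive binary models of bounded degree, already for $\delta=1$.

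In this paper we show that the reduction question and the observation about noise are linked. An adversary chooses a connected pairwise model with bounded degree, labels and potentials, in which every edge carries a genuine interaction. Gaussian noise of level σ is then added to the unary terms. For small σ, the complexity of M-modes changes at the scale

$$\delta\asymp\sigma^2\log n .$$

Below this scale a very simple algorithm succeeds with high probability (Theorem 1). It draws a tiny random unary term $g$ and computes the MAP of $f+g$ and of $f-g$, where $f$ is the energy. The connected components on which the two answers differ are the building blocks of all the $2^{n^{1/50}}$ best modes. For attractive binary models, on grids of any dimension or on expanders, this amounts to two minimum cuts. Above this scale the problem is hard for attractive binary models, so no polynomial number of MAP calls suffices unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

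Two further results remove the limit on $M$. For fixed δ and σ, the $M$ best modes are typically among the $M^{O(1)}$ best labelings (Theorem 8). For the two-dimensional random-field Ising model at any fixed noise level, M-modes takes polynomial time with high probability, for every δ and $M$ (Corollary 9).

**Related Work.** Chen et al. (2014) extended the chain algorithm to trees, at a cost exponential in the degree and the scale. Loopy graphs have been treated by heuristic search and by tree decompositions (Chen et al., 2016, 2018). We know of no earlier polynomial guarantee for M-modes on a general class of bounded-degree graphs of unbounded treewidth. In the M-best methods of Lawler (1972), Nilsson (1998) and Yanover and Weiss (2004), the number of optimization subproblems grows with $M$. Batra et al. (2012) use one MAP call per diverse solution, but their solutions need not be modes. Kwisthout (2018) studies the worst-case complexity of dissimilar explanations.

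Our setting is that of smoothed analysis (Spielman and Teng, 2004); see Lang et al. (2021) for MAP inference on noisy instances. The isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006) separates the best solution from the second best. Röglin and Teng (2009) extended it to any fixed number of solutions. We need windows that hold exponentially many solutions, and we reach them through the shattering argument of Pajor (1985).

Several ingredients of the algorithm have precedents. Describing low-energy states by independent two-level *droplets* is a classical picture in the physics of glasses (Anderson et al., 1972; Fisher and Huse, 1986), which Rams et al. (2021) use computationally. Probing a landscape by perturbing it and optimizing again appears in Palassini and Young (2000) and Papandreou and Yuille (2011). Combining two labelings component by component is a simple fusion move (Lempitsky et al., 2010). Our contribution is to prove that two such probes miss none of the best modes, and to locate the scale at which this stops being possible.

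## 2 M-Modes Problem with Noise

Let $G$ be a graph with $n\ge2$ nodes, each taking a label in $[L]=\{1,\dots,L\}$. The energy of a labeling $x$ is

$$f(x)=f_0(x)+\sum_v h_v(x_v),\qquad f_0(x)=\sum_v\theta_v(x_v)+\sum_{uv}\theta_{uv}(x_u,x_v), \tag{1}$$

and its probability is proportional to $e^{-f(x)}$. The function $f_0$ is fixed first. The *noise* terms $h_v(a)$ are independent $N(0,\sigma^2)$ variables with $0<\sigma\le1$. Almost surely all energies are distinct. We write $x^*$ for the MAP.

**Definition 1.** *A labeling $x$ is a* δ-mode *if $f(x)\le f(y)$ for every $y$ at Hamming distance at most δ from $x$.*

The *strength* of an edge is the maximum, over labels $a,a',b,b'$, of

$$|\theta_{uv}(a,b)-\theta_{uv}(a,b')-\theta_{uv}(a',b)+\theta_{uv}(a',b')| .$$

An edge has strength zero exactly when its potential is a sum of unary terms.

**Definition 2.** *We call $f_0$ a $(\Delta,L,\gamma)$-model if $G$ is connected with maximum degree at most Δ, all potentials take values in $[0,1]$, and every edge has strength at least $\gamma>0$.*

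**Problem 1 (M-modes).** *List the $M$ δ-modes of lowest energy in order, or all δ-modes if there are fewer.*

A *MAP call* exactly minimizes an energy obtained from $f$ by changing unary terms. A binary model is *attractive* if its pairwise terms are submodular. A MAP call is then a minimum cut (Greig et al., 1989). We count operations on real numbers. Unless stated otherwise, constants depend only on $\Delta,L\ge2$ and γ.

**Theorem 1.** *There are a constant $c>0$ and a randomized algorithm with the following property. Take any $(\Delta,L,\gamma)$-model and any $\sigma\le1$ with $c\sigma^2\log n\ge1$. Given $f$ and σ, the algorithm makes two MAP calls. With probability $1-O(n^{-1/100})$ over the noise and its own choices, it then solves Problem 1 for every*

$$0\le\delta\le c\sigma^2\log n\qquad\text{and}\qquad M\le2^{n^{1/50}},$$

*using $O(n+M\log M)$ further operations for each pair $(\delta,M)$.*

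The modes are returned as sets of changes to $x^*$, and each can be written out in time $O(n)$. The case $\delta=0$ is the M-best problem.

For the converse we use 3-SAT formulas in which every literal occurs exactly twice. Satisfiability of such formulas is NP-complete (Berman et al., 2003).

**Theorem 2.** *There are absolute constants $\Delta,\gamma,\sigma_0,C>0$ with the following property. From such a formula with $N$ variables and an integer $1\le\delta\le N$, one can build in polynomial time an attractive $(\Delta,2,\gamma)$-model with $n=\Theta(N\delta)$ nodes. Suppose that the formula is satisfiable, $\sigma\le\sigma_0$, and $\delta\ge C\sigma^2\log n$. Then, with probability at least $1-1/n$, a satisfying assignment can be read in linear time from the solution of Problem 1 with $M=4$.*

Here $\log n=\Theta(\log N)$, so the reduction can choose $\delta=\Theta(1+\sigma^2\log n)$. The two theorems therefore meet up to a constant factor in δ.

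## 3 Labelings Near the MAP

In this section we study the window

$$S(E)=\{x: f(x)\le f(x^*)+E\}.$$

We first bound its size, and then show that a narrow window is generated by independent local switches. Throughout the section, the $h_v(a)$ may be any independent variables with densities at most φ. For Gaussian noise we take $\phi=1/\sigma$.

**Theorem 3 (Isolation of Many Solutions).** *For an arbitrary function $f_0:[L]^n\to\mathbb R$ and every $E\ge0$,*

$$\mathbb E\,|S(E)|\le\exp\big(3L\sqrt{n\phi E}\big).$$

*Proof.* A *box* of dimension $k$ consists of a set $I$ of $k$ nodes and two distinct labels $\{a_v,b_v\}$ for each $v\in I$. A set of labelings *shatters* the box if all $2^k$ patterns of these labels occur among its restrictions to $I$.

Every set $S$ shatters at least $|S|$ boxes. This is Pajor's argument with several labels; compare Haussler and Long (1995). We use induction on $n$, the case $n=0$ being trivial. Split $S$ into $S_1,\dots,S_L$ by the last label. Each $S_a$ shatters at least $|S_a|$ boxes on the first $n-1$ nodes. If such a box is shattered by $j\ge1$ of the sets $S_a$, then $S$ shatters it and $\binom j2$ extensions of it to the last node. Since $1+\binom j2\ge j$, the claim follows.

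Now fix a box, and condition on all noise except $t_v=h_v(b_v)$ for $v\in I$. Encode the patterns by $z\in\{0,1\}^I$, with $z_v=1$ for label $b_v$. The lowest energy of a labeling with pattern $z$ is $m(z)+t\cdot z$, where $m$ does not depend on $t$. If $S(E)$ shatters the box, these $2^k$ numbers lie in an interval of length $E$.

Suppose this holds for both $t$ and $t'$. Then the values $(t-t')\cdot z$ lie in an interval of length $2E$, which means that $\|t-t'\|_1\le2E$. All such $t$ thus lie in one $\ell_1$-ball, of volume $(4E)^k/k!$. Summing over boxes gives

$$\mathbb E|S(E)|\le\sum_k\binom nk\binom L2^k\frac{(4\phi E)^k}{k!}\le\sum_k\frac{(2L^2n\phi E)^k}{(k!)^2}.$$

Finally, $\sum_k y^k/(k!)^2\le\big(\sum_k y^{k/2}/k!\big)^2=e^{2\sqrt y}$. □

Call a node *$E$-soft* if it takes more than one label in $S(E)$, and let $N(E)$ be the number of such nodes.

**Lemma 4.** *We have $\mathbb E\,N(E)\le L^2n\phi E$. For distinct nodes $u,v$, the probability that $(x_u,x_v)$ takes three or more values on $S(E)$ is at most $L^6(\phi E)^2$.*

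*Proof.* Fix two labels $a,b$ of a node $v$. The difference between the best energies with $x_v=a$ and with $x_v=b$ is $h_v(a)$ plus a quantity independent of $h_v(a)$. It lies in $[-E,E]$ with probability at most $2\phi E$. Summing over nodes and label pairs gives the first claim.

Fix three distinct patterns $p,q,r$ on $(u,v)$, and let $F_p,F_q,F_r$ be the best energies with these patterns. At one of the two nodes the patterns do not all agree. Hence one of them, say $r$, uses a noise variable that the other two do not use. As above, $|F_p-F_q|\le E$ has probability at most $2\phi E$, and this event does not involve that variable. Given all other noise, $|F_r-F_p|\le E$ has probability at most $2\phi E$. There are at most $L^6/6$ triples. □

**Lemma 5 (Droplets).** *Let $f$ have the form (1) on a connected graph, and let $\rho\ge1$. Suppose that $(x_u,x_v)$ takes at most two values on $S(E)$ whenever $u,v$ are within graph distance ρ. Then each $E$-soft node $v$ has exactly one label other than $x_v^*$ in $S(E)$.*

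*Let $K_1,\dots,K_r$ be the connected components of the soft nodes, called* droplets. *For $I\subseteq[r]$, let $x^I$ be obtained from $x^*$ by switching all nodes of the droplets $K_i$, $i\in I$, to their other label. Then:*

*(a) Every labeling in $S(E)$ equals some $x^I$.*

*(b) There are costs $0<e_i\le E$ such that $f(x^I)=f(x^*)+\sum_{i\in I}e_i$ for every $I$.*

*(c) For $\delta\le\rho-1$, the labeling $x^I$ is a δ-mode if and only if $x^{\{i\}}$ is a δ-mode for every $i\in I$.*

*Proof.* Every node has a neighbor, so it takes at most two labels in $S(E)$. Two soft nodes within distance ρ show only two joint patterns, so they always switch together. This proves (a).

No edge joins two droplets, so their costs add. The costs are positive because $x^*$ is the MAP. Each droplet is switched in some member of $S(E)$, so $e_i\le E$. This proves (b). In particular $x^{\{i\}}\in S(E)$, and therefore distinct droplets are more than ρ apart.

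The effect of a relabeling on the energy is the sum of the effects of its connected components. A labeling thus fails to be a δ-mode exactly when it can be improved on a connected set $Q$ of at most δ nodes. Such a set, together with its neighbors, has diameter at most $\delta+1\le\rho$, so it meets at most one droplet. It must meet a switched droplet, since $x^*$ cannot be improved. Hence a relabeling of $Q$ improves $x^I$ exactly when it improves $x^{\{i\}}$ for some $i\in I$. □

## 4 Algorithm with Two MAP Calls

Lemma 5 reduces M-modes inside the window to finding the cheap droplets. A random perturbation either favors a given droplet or opposes it. By applying the perturbation with both signs, we can expose all cheap droplets together.

**Algorithm.** Set $\lambda=\sigma n^{-0.89}$.

1. Draw independent $g_v(a)\sim N(0,\lambda^2)$, and put $g(x)=\sum_v g_v(x_v)$.
2. Compute $x^+=\arg\min(f+g)$ and $x^-=\arg\min(f-g)$.
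3. Find the connected components of $\{v:x_v^+\ne x_v^-\}$. On each component keep the alternative with lower energy $f$, and record the cost of switching to the other. Call the resulting labeling $\hat x$.
4. Retain a component if switching it alone turns $\hat x$ into a δ-mode.
5. Return the $M$ subsets of retained components with the smallest total cost.

The main point is to show that $x^+$ and $x^-$ stay in a window where Lemma 5 applies, which requires a width below $\sigma n^{-1/2}$. The obvious bound on their excess energy is of order $n\lambda$, which is far too large. Theorem 3 closes this gap.

**Lemma 6.** *If $n\phi E_1\ge1$, then*

$$\Pr\big(x^+\notin S(E_1)\ \text{or}\ x^-\notin S(E_1)\big)=O\!\left(\frac{n\phi\lambda}{(n\phi E_1)^{1/4}}\right).$$

*Proof.* Let $E\ge E_1$, $t=n\phi E$, and $Y(E)=\max_{x\in S(E)}|g(x)-g(x^*)|$. Given $h$, each difference $g(x)-g(x^*)$ is a centered Gaussian of variance at most $2\lambda^2N(E)$. The Gaussian maximal inequality gives

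$$\mathbb E[Y(E)\mid h]\le2\lambda\sqrt{N(E)\log(2|S(E)|)} .$$

We average over $h$, using Cauchy–Schwarz, Jensen's inequality, Lemma 4 and Theorem 3:

$$\mathbb E\,Y(E)\le2\lambda\sqrt{L^2t\,(1+3L\sqrt t)}\le4L^{3/2}\lambda\,t^{3/4}.$$

Optimality of $x^\pm$ implies $f(x^\pm)-f(x^*)\le|g(x^\pm)-g(x^*)|$. So if either labeling lies in $S(E)\setminus S(E/2)$, then $Y(E)>E/2$. By Markov's inequality this has probability at most $8L^{3/2}n\phi\lambda\,t^{-1/4}$. Summing over $E=2^jE_1$, $j\ge1$, proves the lemma. □

We also need the window to contain enough modes. This is where the scale $\sigma^2\log n$ enters.

**Lemma 7 (Noise Creates Modes).** *There is a constant $C_0$ with the following property. Take a $(\Delta,L,\gamma)$-model with Gaussian noise, and let $\delta\ge1$, $n>\Delta^{\delta+1}$ and $0<E\le\gamma/36$. There is a sum $Z$ of independent indicator variables with*

$$\mathbb E Z\ge nE\,e^{-C_0\delta/\sigma^2}$$

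*such that, for every integer $0\le k\le Z$, the window $S(kE)$ contains at least $2^k$ δ-modes.*

The proof is in Appendix A. Taking $E=\gamma/36$ shows that the expected logarithm of the number of δ-modes is at least $ne^{-O(\delta/\sigma^2)}$ in every such model. This bound rises with the noise and falls with the scale, as do the counts reported by Chen et al. (2013). For fixed σ, the lemma also shows that the order $\sqrt{nE}$ in Theorem 3 cannot be improved.

*Proof of Theorem 1.* We may assume that $n$ is large. Put

$$\delta_0=\lfloor c\sigma^2\log n\rfloor,\qquad E_1=\sigma n^{-0.52},\qquad E_0=\sigma n^{-0.95},\qquad k=\lceil n^{0.02}\rceil .$$

Choose $c\le1$ so small that $\Delta^{\delta_0}$ and $e^{C_0\delta_0/\sigma^2}$ are at most $n^{0.005}$. Note that $\sigma\ge(\log n)^{-1/2}$. We use four events.

(i) *Lemma 5 applies to $S(E_1)$ with $\rho=\delta_0+1$, and $N(E_1)\le\sqrt n$.* There are at most $n\Delta^{\delta_0+2}$ pairs of nodes within distance ρ. By Lemma 4, each fails with probability $O(n^{-1.04})$. The same lemma gives $\mathbb E N(E_1)=O(n^{0.48})$. So the event fails with probability $O(n^{-0.02})$.

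(ii) *Both $x^+$ and $x^-$ lie in $S(E_1)$.* By Lemma 6 this fails with probability $O(n^{0.11-0.12})$.

(iii) *Every droplet with $e_i\le E_0$ has $|g_i|>e_i$, where $g_i=g(x^{\{i\}})-g(x^*)$.* Given $h$ satisfying (i), the variable $g_i$ is Gaussian with variance at least $2\lambda^2$. Thus $|g_i|\le E_0$ has probability at most $E_0/\lambda=n^{-0.06}$. There are at most $N(E_0)$ such droplets, and $\mathbb E N(E_0)=O(n^{0.05})$. The failure probability is $O(n^{-0.01})$.

(iv) *$S(E_0)$ contains at least $2^k$ modes at scale $\delta_0$.* Apply Lemma 7 with $E=E_0/k$. Then $\mathbb EZ\ge\sigma n^{0.045}/k\ge2k$, and a Chernoff bound gives failure probability at most $e^{-k/4}$.

Assume all four events. By (ii) and Lemma 5(a), both $x^+$ and $x^-$ have the form $x^I$. They are optimal among all labelings of this form. So $x^+$ switches exactly the droplets with $e_i+g_i<0$, and $x^-$ exactly those with $e_i-g_i<0$. No droplet is switched in both. Step 3 therefore finds exactly the droplets with $|g_i|>e_i$, computes their costs, and obtains $\hat x=x^*$.

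Let $\delta\le\delta_0$ and $M\le2^k$. By Lemma 5(c), every subset of the retained droplets gives a δ-mode. Conversely, a mode at scale $\delta_0$ is also a δ-mode, so by (iv) the $M$ best δ-modes lie in $S(E_0)$. They use only droplets of cost at most $E_0$. These droplets are found by (iii) and retained by Lemma 5(c). Hence step 5 returns the $M$ best δ-modes. The operation count is given next. □

**Complexity.** Steps 1 and 3 take $O(n)$ time. To test a droplet $K$ in step 4, it suffices to try all relabelings of connected sets of at most δ nodes that meet $K$ or its neighbors. This takes $|K|\,2^{O(\delta)}$ operations. The droplets have at most $\sqrt n$ nodes in total, so step 4 takes $O(n)$ time if $c$ is small enough.

For step 5, sort the droplets by cost. Output the empty set, and put $\{1\}$ in a heap. When a set with largest index $j$ is extracted, insert the two sets obtained by adding $j+1$ and by replacing $j$ with $j+1$, if that index exists. This lists each subset once, in order of cost. With shared prefixes it takes $O(M\log M)$ operations.

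## 5 Algorithm for Arbitrary M

We now fix δ and σ and let $M$ be arbitrary. A naive method lists labelings in order of energy and discards those that are not modes. Its output is always correct. Each new labeling costs at most $n$ MAP calls (Lawler, 1972), and each mode test takes $O(n)$ time. The next theorem shows that the method typically stops after polynomially many steps.

**Theorem 8.** *Fix $\Delta,L,\gamma$, $\delta\ge1$ and $\sigma\le1$. There is a constant $A$ such that the following holds for every $(\Delta,L,\gamma)$-model, every $M$ and every $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, the $M$ best δ-modes are among the $(M/\varepsilon)^A$ best labelings.*

*Proof.* Let $k=\lceil\log_2(2M/\varepsilon)\rceil$ and $E=8ke^{C_0\delta/\sigma^2}/n$. If $E>\gamma/36$ or $n\le\Delta^{\delta+1}$, then $n=O(k)$, and there are only $e^{O(k)}$ labelings altogether.

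Otherwise Lemma 7 applies with $\mathbb EZ\ge8k$. So $S(kE)$ contains at least $M$ modes, except with probability $e^{-k}\le\varepsilon/2$. By Theorem 3, $\mathbb E|S(kE)|=e^{O(k)}$. Markov's inequality completes the proof. □

On the standard grid model, decay of correlations handles all the remaining scales.

**Corollary 9.** *Fix $\sigma>0$. On a square two-dimensional torus with $n$ nodes, let $f(s)=-\sum_{uv}s_us_v-\sum_vh_vs_v$, with $s_v=\pm1$ and independent $h_v\sim N(0,\sigma^2)$. For every δ and $M$, with probability $1-O(1/n)$, Problem 1 is solved in time polynomial in $n$ and $M$. The polynomial depends only on σ.*

*Proof.* For a box $B$ of radius $R$, let $z_B^-$ minimize $f$ among labelings that equal $-1$ outside $B$. Define $z_B^+$ in the same way with $+1$. Ding and Xia (2021) prove that, for every $\sigma>0$, these two labelings differ at the center of $B$ with probability at most $a^{-1}e^{-aR}$, for some $a=a(\sigma)>0$.

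For every labeling $y$ we have $f(y\wedge z_B^-)\ge f(z_B^-)$. Submodularity then gives $f(y\vee z_B^-)\le f(y)$. Similarly $f(y\wedge z_B^+)\le f(y)$. Put $z^-=\bigvee_Bz_B^-$ and $z^+=\bigwedge_Bz_B^+$.

If $\delta\ge(2R+1)^2$, these inequalities force every δ-mode to lie between $z^-$ and $z^+$. Projecting a labeling onto this interval increases neither its energy nor its distance to any point of the interval. So the δ-modes of $f$ are exactly those of the model restricted to the *free* nodes, where $z^-\ne z^+$.

Divide the torus into cells with sides between $R$ and $2R$. Call a cell bad if it contains the center of a box $B$ at which $z_B^+$ and $z_B^-$ differ. Every free node lies in a bad cell. A cell is bad with probability $O(R^2e^{-aR})$, and this event depends only on the noise in cells at bounded distance. Any set of $q$ cells thus contains $\Omega(q)$ cells whose events are independent. For a large constant $R$, a union bound over connected sets of cells shows that all components of free nodes have size $O(\log n)$, with probability $1-O(1/n)$.

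We list the modes of each component by exhaustive search. The components do not interact, so we merge their lists one at a time, keeping the $M$ best combinations. For the finitely many $\delta<(2R+1)^2$, we rescale $f$ and use Theorem 8 with $\varepsilon=1/n$ and minimum cuts. □

## 6 Hardness at Larger Scales

We prove Theorem 2 in two steps. The first gives a noiseless instance with $\delta=1$; for a related hardness result see Bazgan et al. (2006). The second protects this instance against noise by coupling δ copies of it, as in the repetition encoding of Young et al. (2013).

### 6.1 The Noiseless Instance

Consider $F(y)=\sum_ut_uy_u-\sum_{uv}w_{uv}y_uy_v$ on binary *units* $y_u\in\{0,1\}$, with positive integer weights $w_{uv}$ and half-integer thresholds $t_u$. A labeling is a 1-mode exactly when, for each $u$, we have $y_u=1$ if and only if $\sum_vw_{uv}y_v>t_u$. We use the following units.

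- Each variable has a unit of threshold $3/2$, joined to its two literals with weight 1. The variable units form a cycle with weights 2.
- Each clause has a unit of threshold $13/2$, joined to its three literals with weight 1. The clause units form a cycle with weights 3.
- Each literal has a unit of threshold $5/2$. It is joined with weight 1 to a private twin of threshold $1/2$.

In a 1-mode, a variable unit with value 1 forces its cycle neighbors to 1, and a clause unit with value 0 forces its cycle neighbors to 0. So all variable units share a value $\alpha$, and all clause units share a value $\beta$. Each twin copies its literal. A literal with value $z$ must therefore satisfy $z=1\iff\alpha+2\beta+z>5/2$.

If $(\alpha,\beta)\ne(0,1)$, this determines every literal, which accounts for at most three modes. If $(\alpha,\beta)=(0,1)$, both values of $z$ are allowed. The remaining conditions say that no variable has both literals on and that every clause has a literal on. Such modes exist exactly when the formula is satisfiable, and each one yields a satisfying assignment.

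Every unit has at most five neighbors. Flipping a unit changes $F$ by at least $1/2$ and at most $7$ in absolute value.

### 6.2 Protection Against Noise

Let $H$ be a bounded-degree expander on δ vertices (Hoory et al., 2006). Thus every set $S$ of at most $\delta/2$ vertices has at least $\eta|S|$ outgoing edges, for an absolute constant $\eta>0$. Set $\varepsilon=1/250$ and $\kappa=30/\varepsilon$. On δ copies $x^1,\dots,x^\delta$ of the units, define

$$f_0(x)=\sum_iF(x^i)+\frac\kappa\eta\sum_{ij\in H}\mathrm{d_H}(x^i,x^j),$$

where $\mathrm{d_H}$ is the Hamming distance. The δ copies of a unit form a *block*. After shifting the potentials and dividing by a constant, this is an attractive $(\Delta,2,\gamma)$-model with absolute Δ and γ. We work with the undivided energy, in which the noise level is $O(\sigma)$.

Put $\xi_v=|h_v(1)-h_v(0)|$ and $\xi(Q)=\sum_{v\in Q}\xi_v$. There are at most $n\Delta^{2q}$ connected sets of size $q$. A union bound over signs shows that each satisfies $\xi(Q)>\varepsilon q$ with probability at most $2^qe^{-\Omega(q/\sigma^2)}$. So for small $\sigma_0$ and large $C$, with probability at least $1-1/n$,

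$$\xi(Q)\le\varepsilon|Q|\quad\text{for every connected }Q\text{ with }|Q|\ge\delta. \tag{2}$$

In particular, (2) applies to each block. We show that, under (2), blockwise majority is a bijection from the δ-modes of $f$ to the 1-modes of $F$. Given a labeling $y$ of the units, a *defect* of $x$ is a node whose label differs from that of its unit.

*Few defects.* Suppose each block has at most $\delta/2$ defects, and no correction of defects within one block lowers $f$. Let $S$ be the intersection of a block with a connected component of the defect set. Correcting $S$ lowers $f_0$ by at least $(\kappa-7)|S|$, so $\xi(S)\ge|S|$. Summing within a block and using (2), each block has at most $\varepsilon\delta$ defects. Summing over blocks, every component $Q$ of the defect set has $\xi(Q)\ge|Q|$. These conclusions hold for every δ-mode, relative to its majority $y$.

*The majority is a 1-mode.* Suppose flipping unit $u$ improves $y$, and complement block $u$ in $x$. The expander terms do not change. In all but $6\varepsilon\delta$ copies, $u$ and its neighbors have no defect, and $F$ falls by at least $1/2$. The total change in $f$ is at most $-\delta/2+46\varepsilon\delta<0$, a contradiction.

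*Injectivity.* Let $x\ne x'$ be δ-modes with the same majority. Take a component $Q$ of the union of their defect sets on which they differ. One of the two defect sets covers at least half of $Q$, so $\xi(Q)\ge|Q|/2$. By (2), $|Q|<\delta$. The labelings agree on the neighbors of $Q$, so one of them is improved by copying the other on $Q$. This is a contradiction.

*Surjectivity.* Let $y$ be a 1-mode of $F$. Let $x$ minimize $f$ among labelings with at most $\delta/4$ defects per block. By the first step, $x$ has at most $\varepsilon\delta$ defects per block.

Take any $x'$ within distance δ of $x$. It has more than $\delta/4$ defects in at most four blocks. Correct these blocks entirely to obtain $x''$, so that $f(x'')\ge f(x)$. It remains to show that $f(x'')\le f(x')$. This is clear if no block was corrected, and otherwise there are two cases.

If some corrected block had at most $(1-\varepsilon)\delta$ defects, the expander terms fall by at least $\kappa\varepsilon\delta=30\delta$. The other terms rise by at most $4(7+\varepsilon)\delta$.

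Otherwise, each corrected block accounts for more than $(1-2\varepsilon)\delta$ of the differences between $x$ and $x'$. So only one block $u$ was corrected, and every other block of $x'$ has at most $3\varepsilon\delta$ defects. In all but $16\varepsilon\delta$ copies, $u$ is a defect and its neighbors are not. The correction then changes $f$ by at most $-\delta/2+121\varepsilon\delta<0$.

Thus $x$ is a δ-mode, and the bijection is established. At most three δ-modes fail to encode a satisfying assignment, which proves Theorem 2. □

The reduction can sample the noise itself. Polynomially many bits of precision suffice, because with high probability all energy differences exceed $\sigma8^{-n}$.

## 7 Conclusion

For $(\Delta,L,\gamma)$-models with small Gaussian noise, $\sigma^2\log n$ is, up to constants, the largest scale at which M-modes reduces to MAP inference in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Below it, two calls give up to $2^{n^{1/50}}$ of the best modes with high probability. The proof also describes these modes. They are combinations of independent switches that together involve at most $\sqrt n$ nodes, so in this range the diversity of the best modes is local.

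The guarantees are asymptotic, and we have not optimized the constants or exponents. They also require an exact MAP solver. It remains open whether an approximate solver such as α-expansion admits a similar guarantee, and whether Corollary 9 extends to all attractive grid models.

## Appendix A: Proof of Lemma 7

We show that the noise often isolates a short path and balances two labelings of it against each other.

**Paths.** A ball of radius $r$ has at most $\Delta^{r+1}$ nodes. Since $G$ is connected and $n>\Delta^{\delta+1}$, every node starts a shortest path $v_0,\dots,v_\delta$, and such a path is induced. Choose greedily at least $n/\Delta^{2\delta+3}$ starting nodes at pairwise distance greater than $2\delta+2$. Their paths have disjoint closed neighborhoods. Fix one of these paths.

**Two labels per node.** We use the following fact. If two pseudometrics on a finite set have diameters at least $\alpha>0$ and $\beta>0$, then some pair is at distance at least $\alpha/3$ in the first and at least $\beta/3$ in the second. Otherwise, consider the graph of pairs at first distance below $\alpha/3$. All pairs in its complement are at second distance below $\beta/3$. A graph or its complement has diameter at most three, which contradicts one of the two diameter bounds.

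Let $\theta_i$ be the potential of the edge $v_iv_{i+1}$. Let $d_i(a,b)$ be the maximum minus the minimum of the function $\theta_i(a,\cdot)-\theta_i(b,\cdot)$. This is a pseudometric on the labels of $v_i$, of diameter at least γ.

Choose $a_0,b_0$ with $d_0(a_0,b_0)\ge\gamma/3$. Given $a_i,b_i$ with $d_i(a_i,b_i)\ge\gamma/3$, put $\psi=\theta_i(a_i,\cdot)-\theta_i(b_i,\cdot)$. The fact above gives labels $a_{i+1},b_{i+1}$ with

$$|\psi(a_{i+1})-\psi(b_{i+1})|\ge\gamma/9\qquad\text{and}\qquad d_{i+1}(a_{i+1},b_{i+1})\ge\gamma/3 .$$

At the last node only the first condition is needed.

Give label 1 to all outside neighbors of the path. Encode $a_i$ by $s_i=1$ and $b_i$ by $s_i=-1$. After successively exchanging the names $a_i,b_i$ where needed, the energy on these labels is, up to a constant,

$$\sum_{i=0}^{\delta}r_is_i-\sum_{i=0}^{\delta-1}J_is_is_{i+1},\qquad r_i=\mu_i+\tfrac12\big(h_{v_i}(a_i)-h_{v_i}(b_i)\big). \tag{3}$$

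Here $J_i\ge J:=\gamma/36$, and the $\mu_i$ are deterministic with $|\mu_i|\le(\Delta+1)/2$. Put $R_i=r_0+\dots+r_i$.

**A favorable event.** Call the path *successful* if the following hold.

1. Every outside neighbor $u$ has $h_u(1)\in[-\Delta-3,-\Delta-2]$, and its other noise terms lie in $[0,1]$.
2. Every $h_{v_i}(b_i)$ lies in $[0,1]$, and the labels of $v_i$ other than $a_i,b_i$ have noise in $[2\Delta+6,2\Delta+7]$.
3. $|R_i|\le J/4$ for $i<\delta$, and $|R_\delta|\le E/2$.

Reveal the variables $h_{v_i}(a_i)$ last, in order of $i$. Condition 3 then confines each of them to an interval inside $[-\Delta-3,\Delta+3]$. The interval has length $J$, except for the last one, which has length $2E$.

In total there are $O(\delta)$ conditions. They all concern a bounded range on which the Gaussian density is at least $e^{-O(1/\sigma^2)}$. So a path is successful with probability at least $Ee^{-O(\delta/\sigma^2)}$, independently of the other paths. Let $Z$ be the number of successful paths. It has the required mean.

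**The modes.** Changing one label changes $f_0$ by at most $\Delta+1$. At an outside neighbor of a successful path, moving to label 1 therefore always lowers $f$. At $v_i$, replacing a label other than $a_i,b_i$ by $a_i$ lowers $f$ by at least $2>E$. Summation by parts turns (3) into a constant plus

$$R_\delta s_\delta+\sum_{i:\,s_i\ne s_{i+1}}(2J_i+2R_is_i).$$

Each term of the sum is at least $3J/2>E$. So, given label 1 on the outside neighbors, the two best labelings of the path are $(a_i)$ and $(b_i)$. Their energies differ by at most $E$, and $x^*$ uses the better one.

Fix $k$ successful paths, and switch any subset of them in $x^*$ to the other labeling. The result $x$ lies in $S(kE)$. To see that $x$ is a δ-mode, let $y$ be within distance δ of $x$. Resetting the outside neighbors of the $k$ paths to label 1 increases neither $f(y)$ nor the distance to $x$. The energy then separates into the $k$ paths and the rest of the graph. On the rest, $x$ agrees with $x^*$ and is optimal. On a path, the only labeling that can be better differs from $x$ at all $\delta+1$ nodes. Hence $f(y)\ge f(x)$, and we have found $2^k$ δ-modes. □
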